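# ON THE INVERSE FUNCTION THEOREM FOR CONTINUOUSLY GÂTEAUX DIFFERENTIABLE MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Key words:** inverse function theorem, Hadamard theorem, covering mapping, Gâteaux derivative, Lagrange multiplier rule, convex integration.

**AMS Mathematics Subject Classification:** 47J07, 58C15, 46G05, 49K27.

**Abstract.** We study mappings between Banach spaces whose Gâteaux derivative is continuous in the strong operator topology and has a uniformly bounded inverse. Such mappings are known to be covering. We show that the inverse function theorem is false for them. On $\ell_2$ there is a Lipschitz mapping of this kind, with derivatives arbitrarily close to isometries, all of whose level sets are curves. Moreover, every bounded linear surjection between infinite-dimensional separable Hilbert spaces acquires such a derivative after an arbitrarily small homeomorphic change of variable. Counterexamples also exist in $c_0$, $C[0,1]$, $\ell_p$ and $L_p[0,1]$, $1\le p<\infty$. On the other hand, the theorem and Hadamard's global version hold in this class if the mapping is Fréchet differentiable on a dense set, or if its derivatives form a separable set modulo compact operators. Hence they hold for the whole class on the Argyros–Haydon space.

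## 1 Introduction

Let $X$ and $Y$ be real Banach spaces and let $U\subset X$ be open. We write $B_X(x,r)$ for closed balls and $\mathcal L(X,Y)$ for the space of bounded linear operators. Given $f_0:U\to\mathbb R$ and $F:U\to Y$, consider the problem

$$f_0(x)\to\min,\qquad F(x)=0, \tag{1.1}$$

with the admissible set $\mathcal M:=F^{-1}(0)$.

When $F$ has a norm continuous Fréchet derivative, the study of the constraint rests on two facts. If the derivative is surjective, then $F$ is locally covering, and this gives the Lagrange multiplier rule. If the derivative is invertible, then $F$ is a local homeomorphism. By Hadamard's theorem, it is a global one when $U=X$ and $\|F'(x)^{-1}\|$ is bounded (see [17], and [2] for global implicit function theorems).

It is natural to ask how much smoothness these facts need. For finitely many constraints, Arutyunov and Zhukovskiy [3] proved a directional covering lemma without continuity of the Fréchet derivative, and deduced a multiplier rule for minimizing sequences. In finite dimensions the inverse function theorem does not need this continuity either (see [18]).

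With infinitely many constraints, Fréchet differentiability itself is restrictive. For example, let $\varphi\in C^1(\mathbb R)$ have a bounded derivative. The operator $u\mapsto\varphi\circ u$ on $L_2[0,1]$ is Fréchet differentiable only if $\varphi$ is affine, but it always belongs to the following class. A mapping $F$ is *continuously Gâteaux differentiable* if it has a Gâteaux derivative $F'(x)\in\mathcal L(X,Y)$ at every point and $x\mapsto F'(x)h$ is continuous for every $h\in X$. This is the class called $C^1$ in Nash–Moser theory [9]. We call such a mapping *$K$-regular* if all the operators $F'(x)$ are invertible and

$$\|F'(x)^{-1}\|\le K\qquad\forall\,x\in U.$$

We call it *regular* if it is $K$-regular for some $K$.

The covering property survives in this class. Ekeland [5] proved local surjectivity for continuous Gâteaux differentiable mappings whose derivatives have uniformly bounded right inverses. Ekeland and Séré [6] constructed continuous right inverses; see also [10]. Results on injectivity, or on uniqueness of the inverse, under relaxed smoothness involve further hypotheses (see [6, Theorem 9], [8], [12], [13]). To our knowledge, it has not been decided whether a regular mapping must be locally injective.

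In this paper, we show that the answer depends on the space. In Hilbert space it is negative, even when the derivatives are almost isometric, and the level sets of a regular mapping can have any dimension. It is also negative in $c_0$, $C[0,1]$, $\ell_p$ and $L_p[0,1]$, $1\le p<\infty$. The closest earlier example known to us is due to Ives and Preiss [11]. It goes in the opposite direction: a bi-Lipschitz bijection of $\ell_2$ may have a nonsurjective Gâteaux derivative at some point.

We also give a criterion for a regular mapping to be locally invertible. It implies that the answer is positive in every space whose algebra of operators is separable modulo compact operators.

## 2 Main results

For a surjective $A\in\mathcal L(X,Y)$ put

$$\operatorname{cov}A:=\sup\{\alpha\ge0:\ B_Y(0,\alpha)\subset AB_X(0,1)\}.$$

**Theorem 2.1.** *Let $X$ and $Y$ be infinite-dimensional separable Hilbert spaces, let $A\in\mathcal L(X,Y)$ be surjective, and let $\varepsilon>0$. Then there exists a homeomorphism $\Phi$ of $X$ onto itself such that $F:=A\circ\Phi$ is regular and, for all $x\in X$,*

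$$\|\Phi(x)-x\|\le\varepsilon,\qquad \|F'(x)\|\le(1+\varepsilon)\|A\|,\qquad \|F'(x)^{-1}\|\le\frac{1+\varepsilon}{\operatorname{cov}A}. \tag{2.1}$$

*Moreover, $x\mapsto F'(x)h$ and $x\mapsto F'(x)^*\lambda$ are uniformly continuous for all $h\in X$ and $\lambda\in Y$.*

Thus every level set of $F$ is homeomorphic to $\ker A$, although $\ker F'(x)=\{0\}$ for all $x$.

**Corollary 2.1.** *If $\ker A\ne\{0\}$, then the mapping $F$ of Theorem 2.1 is not injective on any nonempty open set and is nowhere Fréchet differentiable. It has no Lipschitz right inverse on any nonempty open subset of $Y$.*

For problem (1.1) with countably many constraints $F=(f_1,f_2,\dots)$ we obtain the following.

**Corollary 2.2.** *For every $\varepsilon>0$ there exist a linear functional $f_0$ and $C^\infty$ functions $f_1,f_2,\dots$ on $\ell_2$, each depending on finitely many coordinates, with the following properties.*

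1. *At every point, the gradients $\nabla f_i(x)$, $i\ge1$, are the image of an orthonormal basis under an invertible operator. This operator and its inverse have norms at most $1+\varepsilon$.*
2. *For every $\lambda\in\ell_2$, the Lagrange function $L(x,\lambda)=\sum_{i\ge0}\lambda_if_i(x)$ is continuously Fréchet differentiable in $x$.*
3. *The functional $f_0$ maps $\mathcal M$ homeomorphically onto $\mathbb R$. Nevertheless, every $x\in\mathcal M$ satisfies $\frac{\partial L}{\partial x}(x,\lambda)=0$ for some $\lambda\in\ell_2$ with $\lambda_0=1$.*

**Remark 2.1.** The factor $1+\varepsilon$ cannot be replaced by $1$. If $X$ and $Y$ are Hilbert spaces, then every $1$-regular mapping $F:X\to Y$ with $\|F'(x)\|\le1$ for all $x$ is affine.

The failure of injectivity is not specific to Hilbert spaces.

**Theorem 2.2.** *Let $X$ contain a complemented subspace with a normalized unconditional basis $(e_0,e_1,\dots)$ which is equivalent to $(e_1,e_2,\dots)$. Then there exists a Lipschitz regular mapping $F:X\to X$ all of whose level sets are homeomorphic to $\mathbb R$.*

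The assumption holds if $X$ contains a complemented copy of $c_0$ or of $\ell_p$, $1\le p<\infty$. In particular, it holds for $C[0,1]$ and $L_p[0,1]$.

We turn to the positive results. Denote by $I(F)$ the set of points $x\in U$ which are isolated in $F^{-1}(F(x))$.

**Theorem 2.3.** *Let $X$ and $Y$ be Banach spaces and let $F:U\to Y$ be $K$-regular. Then $F$ is a local homeomorphism if and only if $I(F)$ is dense in $U$. Each of the following conditions is sufficient for this:*

**(a)** *$F$ is Fréchet differentiable at the points of a dense subset of $U$;*

**(b)** *the image of $\{F'(x):x\in U\}$ in the quotient of $\mathcal L(X,Y)$ by the compact operators is norm separable.*

*If $F$ is a local homeomorphism, then near each point it has a $K$-Lipschitz, continuously Gâteaux differentiable inverse. If in addition $U=X$, then $F$ is a homeomorphism onto $Y$.*

Condition (b) holds, for instance, if all the derivatives are compact perturbations of one operator.

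**Corollary 2.3.** *Let $\mathcal L(X,X)$ be separable modulo compact operators. Then every regular mapping $F:U\to Y$ is a local homeomorphism, and it is a homeomorphism onto $Y$ if $U=X$.*

This applies to the infinite-dimensional space of Argyros and Haydon [1], on which every bounded operator is the sum of a scalar operator and a compact one.

All these assertions are proved in Section 4. The idea of the counterexample is as follows. We start from the projection which deletes the coordinate $x_0$ and perturb it in a triangular way:

$$F(x_0,x_1,x_2,\dots)=\big(x_1-aw_1(x_0),\ x_2-aw_2(x_0,x_1),\ \dots\big).$$

Here $x_n\in\mathbb R^4$ for $n\ge1$, and the functions $w_n$ are uniformly very small. Hence every level set is a curve parametrized by $x_0$. After finitely many perturbations the derivative still has a one-dimensional kernel. The next function $w_n$ oscillates rapidly and turns this kernel towards the next block of coordinates. In the limit the kernel leaves the space.

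To keep the derivative and its inverse bounded, $w_n'$ must be close to an operator of rank one with a prescribed, generally nonintegrable, field of kernels. Lemma 3.1 provides such functions. The positive results follow by retracting a ball into a level set (Lemma 3.4).

## 3 Auxiliary assertions

We begin with some elementary facts. Let $F$ be continuously Gâteaux differentiable. By the Banach–Steinhaus theorem, $\|F'(\cdot)\|$ is locally bounded. Hence $F$ is locally Lipschitz, $(x,h)\mapsto F'(x)h$ is continuous, and the chain rule holds for $F\circ\xi$ wherever the curve $\xi$ is differentiable. If $F$ is $K$-regular, then

$$(x,k)\mapsto F'(x)^{-1}k\quad\text{is continuous on }U\times Y, \tag{3.1}$$

because $\|F'(z)^{-1}k-h\|\le K\|k-F'(z)h\|$ for all $z,k,h$.

Identify $\mathbb R^4$ with the quaternions $\mathbb H$, with the units $1,\mathbf i,\mathbf j,\mathbf k$, the real scalar product $(\cdot,\cdot)$ and the multiplicative norm $|\cdot|$. Denote by $C_b^\infty$ the class of smooth mappings which are bounded together with each of their derivatives. The proof of the first lemma uses the twist of Nash [15], the basic step of convex integration [7].

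**Lemma 3.1.** *Given $\theta:\mathbb R^N\to(\mathbb R^N)^*$ of class $C_b^\infty$ and $\delta>0$, there exist $w,\nu:\mathbb R^N\to\mathbb H$ of class $C_b^\infty$ such that*

$$|w(x)|\le\delta,\qquad|\nu(x)|=1,\qquad\big|w'(x)h-\langle\theta(x),h\rangle\nu(x)\big|\le\delta|h|\qquad\forall\,x,h\in\mathbb R^N.$$

*Proof.* Fix $\kappa\in(0,1)$. Take smooth functions $\psi_1,\dots,\psi_m\ge0$ on $(\mathbb R^N)^*$, with supports of diameter at most $\kappa$, such that $\sum\psi_k^2=1$ on the range of $\theta$ and at most $2^N$ of them are nonzero at any point. Products of translates of a suitable function of one variable have these properties. Choose $\omega_k\in\operatorname{supp}\psi_k$ and put

$$s_k:=\psi_k\circ\theta,\qquad\rho_k:=\big(\kappa^{-2s_k^2}-1\big)^{1/2}.$$

The function $(\kappa^{-2s^2}-1)/s^2$ extends to a positive smooth function on $\mathbb R$. Therefore $\rho_k\in C_b^\infty$.

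Put $\mu_0:=\kappa$. Given $\mu_{k-1}\in C_b^\infty$, choose $r_k>0$ so small that $r_k\rho_k\mu_{k-1}$ and its first derivative are bounded in norm by $\kappa/m$. Put $\varphi_k(x):=\langle\omega_k,x\rangle/r_k$ and

$$\mu_k:=\mu_{k-1}\big(1+\rho_k(\mathbf i\cos\varphi_k+\mathbf j\sin\varphi_k)\big),\qquad g_k:=r_k\rho_k\mu_{k-1}(\mathbf i\sin\varphi_k-\mathbf j\cos\varphi_k).$$

These functions belong to $C_b^\infty$. Since $|\mu_k|=|\mu_{k-1}|(1+\rho_k^2)^{1/2}$, we have

$$|\mu_k|=\kappa^{1-s_1^2-\dots-s_k^2}\le1,\qquad|\mu_m|=1.$$

The product rule and the choice of $r_k$ give

$$|g_k|\le\kappa/m,\qquad\big|g_k'h-\langle\omega_k,h\rangle(\mu_k-\mu_{k-1})\big|\le\kappa|h|/m.$$

Put $w:=g_1+\dots+g_m$ and $\nu:=\mu_m$. Then $|w|\le\kappa$ and

$$\big|w'h-\langle\theta,h\rangle\nu\big|\le\kappa|h|+\kappa|\langle\theta,h\rangle|+\sum_{k=1}^m|\langle\omega_k-\theta,h\rangle|\,|\mu_k-\mu_{k-1}|.$$

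The $k$-th term of the sum vanishes where $s_k=0$, and is at most $2\kappa|h|$ elsewhere. So the right-hand side does not exceed $\kappa(1+\sup|\theta|+2^{N+1})|h|$. It remains to take $\kappa$ small. □

In the next two lemmas, $E$ is a Banach space with a normalized $1$-unconditional basis $(e_0,e_1,\dots)$ equivalent to $(e_1,e_2,\dots)$. We write its elements as $h=(h_0,h_1,\dots)$. Here $h_0\in\mathbb R$ is the coefficient of $e_0$, and for $n\ge1$ the quaternion $h_n$ consists of the coefficients of $e_{4n-3},\dots,e_{4n}$. Let $J_n:\mathbb H\to E$ be the embedding onto the $n$-th block. Put $\pi h:=h-h_0e_0$ and $E^0:=\pi E$.

Fix numbers $a,b>0$ and $q\in[0,1)$. For a sequence $\nu=(\nu_1,\nu_2,\dots)$ of unit quaternions and $h\in E$, define

$$c_0=\tau_0:=h_0,\qquad c_n:=(\nu_n,h_n),\qquad\tau_n:=q\tau_{n-1}+bc_n\quad(n\ge1), \tag{3.2}$$

$$T_{\nu,m}h:=\pi h-a\sum_{n=1}^m\tau_{n-1}J_n\nu_n.$$

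**Lemma 3.2.** *Assume that one of the following conditions holds:*

**(i)** *$E=\ell_2$ with its standard basis, $a>0$, $q=(1+a^2)^{-1/2}$ and $b=aq$;*

**(ii)** *$q=0$, $b=1$, and $a$ is sufficiently large, depending only on $E$ and its basis.*

*Then, for every $h$, the limit $T_\nu h:=\lim_mT_{\nu,m}h$ exists uniformly in $\nu$. The operator $T_\nu$ is an isomorphism of $E$ onto $E^0$, and $\|T_\nu\|$ and $\|T_\nu^{-1}\|$ are bounded independently of $\nu$. In case (i),*

$$\|h\|\le\|T_\nu h\|\le(1+a^2)^{1/2}\|h\|. \tag{3.3}$$

*Proof.* If $h_n=0$ for $n>k$, then $\tau_n=q^{n-k}\tau_k$ for $n>k$, and $\tau_k$ is bounded independently of $\nu$. So the limit exists uniformly for a dense set of vectors $h$. It exists uniformly for every $h$ once we show that $\|T_{\nu,m}\|$ is bounded independently of $\nu$ and $m$.

*Case (i).* We have $\tau_n=q^nh_0+b\sum_{k=1}^nq^{n-k}c_k$ and $b<1$. Young's inequality gives $(\sum\tau_n^2)^{1/2}\le\|h\|/(1-q)$. This bounds $\|T_{\nu,m}\|$ and shows that $\tau_n\to0$.

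Put $y:=T_\nu h$, so that $y_n=h_n-a\tau_{n-1}\nu_n$. The components of $y_n$ and $h_n$ orthogonal to $\nu_n$ coincide, and $\eta_n:=(\nu_n,y_n)=c_n-a\tau_{n-1}$. Since $\tau_n=q(\tau_{n-1}+ac_n)$,

$$q^2\eta_n^2+\tau_n^2=c_n^2+\tau_{n-1}^2.$$

Summing over $n\ge1$, we obtain $q^2\sum_{n\ge1}\eta_n^2=h_0^2+\sum_{n\ge1}c_n^2$. This implies (3.3). In particular, the range of $T_\nu$ is closed.

Now take $y\in E^0$ with $y_n=0$ for $n>k$, and put $\eta_n:=(\nu_n,y_n)$. Set $t_n:=0$ for $n\ge k$ and define $t_{k-1},\dots,t_0$ by

$$t_n=q^{-1}t_{n-1}+aq\eta_n.$$

Put $h_0:=t_0$ and $h_n:=y_n+at_{n-1}\nu_n$. The vector $h$ is finitely supported, and

$$qt_{n-1}+bc_n=q(1+a^2)t_{n-1}+aq\eta_n=t_n\qquad(n\ge1).$$

Thus $\tau_n=t_n$ for all $n$, and $T_\nu h=y$. Hence the range of $T_\nu$ is $E^0$.

*Case (ii).* Here $\tau_n=c_n$. Put $u_0:=e_0$, $u_n:=J_n\nu_n$ and

$$Qh:=\sum_{n\ge0}c_nu_n,\qquad Vh:=\sum_{n\ge0}c_nu_{n+1},\qquad Wh:=\sum_{n\ge1}c_nu_{n-1}.$$

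In the basis $(e_i)$, the matrix of any partial sum of these series has entries of modulus at most $1$, and its $(i,j)$-entry vanishes for $|i-j|>7$. Such a matrix is a sum of fifteen products of a diagonal contraction and a power, of order at most seven, of the right or left shift. Both shifts are bounded on $E$. So all the partial sums have norms at most some constant $C$ independent of $\nu$. Consequently the series converge, $\|T_{\nu,m}\|\le1+aC$, and $T_\nu=\pi-aV$.

The definitions give

$$Q^2=Q,\quad QV=VQ=V,\quad QW=WQ=W,\quad WV=Q,\quad VW=\pi Q,\quad\pi(I-Q)=I-Q.$$

Put $D:=I-Q-aV$ and $D_1:=I-Q-a^{-1}W$. Then $DE\subset E^0$ and

$$D_1D=I,\qquad DD_1=\pi,\qquad T_\nu=D(I-a^{-1}W).$$

Thus $D$ is an isomorphism of $E$ onto $E^0$. For $a\ge2C$ the same is true of $T_\nu$, and $\|T_\nu^{-1}\|\le2\|D_1\|\le2C+3$. □

**Lemma 3.3.** *Under the assumptions of Lemma 3.2, for every $\delta>0$ there exists a homeomorphism $\Phi$ of $E$ onto itself with the following properties.*

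1. *It preserves the coordinate $x_0$, and $\|\Phi(x)-x\|\le\delta$ for all $x$.*
2. *Each coordinate of $\Phi(x)-x$ is a $C_b^\infty$ function of finitely many coordinates of $x$.*
3. *The mapping $F:=\pi\circ\Phi$ is Gâteaux differentiable, and $F'(\cdot)h$ is uniformly continuous for every $h$.*
4. *For every $x$ there is a sequence $\nu(x)$ of unit quaternions such that $\|F'(x)-T_{\nu(x)}\|\le\delta$.*

*Proof.* We construct, by induction on $n\ge1$, functions $w_n,\nu_n\in C_b^\infty$ of the variables $(x_0,\dots,x_{n-1})$, with values in $\mathbb H$ and with $|\nu_n|=1$.

Let $\nu_1,\dots,\nu_{n-1}$ be given. Denote by $\theta_{n-1}(x)$ the functional $h\mapsto\tau_{n-1}$ defined by (3.2) with $\nu_k=\nu_k(x)$. In particular, $\langle\theta_0(x),h\rangle=h_0$. We may regard $\theta_{n-1}$ as a $C_b^\infty$ mapping from $\mathbb R\times\mathbb H^{n-1}$ to its dual. All norms on a finite-dimensional space are equivalent, so Lemma 3.1 gives $w_n$ and $\nu_n$ such that

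$$a\|J_nw_n(x)\|\le2^{-n}\delta,\qquad\|R_n(x)\|\le2^{-n}\delta\qquad\forall\,x\in E, \tag{3.4}$$

where

$$R_n(x)h:=aJ_n\big(w_n'(x)h-\langle\theta_{n-1}(x),h\rangle\nu_n(x)\big).$$

Put

$$\Phi(x):=x-a\sum_{n\ge1}J_nw_n(x).$$

By (3.4), $\Phi$ is continuous and has properties 1 and 2. The equation $\Phi(x)=y$ is equivalent to

$$x_0=y_0,\qquad x_n=y_n+aw_n(x_0,\dots,x_{n-1})\quad(n\ge1).$$

These relations determine each $x_n$ as a continuous function of $y$. The series $x=y+a\sum J_nw_n(x_0,\dots,x_{n-1})$ converges in $E$ uniformly in $y$, by (3.4). Hence $\Phi$ is a homeomorphism onto $E$.

The smooth mappings $F_m(x):=\pi x-a\sum_{n\le m}J_nw_n(x)$ converge uniformly to $F$. Their derivatives

$$F_m'(x)=T_{\nu(x),m}-\sum_{n\le m}R_n(x)$$

are uniformly continuous. By Lemma 3.2 and (3.4), for every $h$ the vectors $F_m'(x)h$ converge uniformly in $x$. Passing to the limit in the identity $F_m(x+th)-F_m(x)=\int_0^tF_m'(x+sh)h\,ds$, we see that $F$ is Gâteaux differentiable and

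$$F'(x)=T_{\nu(x)}-\sum_{n\ge1}R_n(x).$$

Properties 3 and 4 follow. □

The next lemma is a version of the covering theorems of [5, 6] in which the solution depends continuously on the starting point. We prove it by the pseudo-gradient method of Palais [16]. Put $d(x):=\operatorname{dist}(x,X\setminus U)$, with $d\equiv+\infty$ if $U=X$.

**Lemma 3.4.** *Given a $K$-regular mapping $F:U\to Y$, a point $y\in Y$ and a number $K_1>K$, put*

$$\Omega:=\{x\in U:\ K_1\|F(x)-y\|<d(x)\}.$$

*Then there exists a continuous mapping $G:\Omega\to F^{-1}(y)$ such that*

$$\|G(x)-x\|\le K_1\|F(x)-y\|\qquad\forall\,x\in\Omega. \tag{3.5}$$

*In particular, $F$ is open, and it is surjective if $U=X$.*

*Proof.* Define $\eta\in(0,1)$ by $(1+\eta)K=(1-\eta)K_1$. For $x\in U_0:=U\setminus F^{-1}(y)$ consider the inequalities

$$\|v\|<(1+\eta)K\|F(x)-y\|,\qquad\|F'(x)v+F(x)-y\|<\eta\|F(x)-y\|. \tag{3.6}$$

They are convex in $v$. For $z\in U_0$, the constant vector $v=F'(z)^{-1}(y-F(z))$ satisfies them for all $x$ near $z$. A locally Lipschitz partition of unity therefore gives a locally Lipschitz field $v(x)$ on $U_0$ satisfying (3.6).

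For $x\in\Omega\cap U_0$, let $\xi(t,x)$ be the maximal solution of $\dot\xi=v(\xi)$, $\xi(0)=x$. Put $r(t):=F(\xi(t,x))-y$. By (3.6), $\|\dot r+r\|\le\eta\|r\|$. Hence the derivative of $\log\|r\|$ lies between $-(1+\eta)$ and $-(1-\eta)$ almost everywhere, and for $t\ge0$

$$e^{-(1+\eta)t}\|r(0)\|\le\|r(t)\|\le e^{-(1-\eta)t}\|r(0)\|.$$

So the part of the trajectory after time $t$ has length at most $K_1e^{-(1-\eta)t}\|F(x)-y\|$.

If the maximal time were finite, the trajectory would have a limit at that time. This limit lies in $U$ because $x\in\Omega$, and in $U_0$ by the lower bound for $\|r\|$. This contradicts maximality.

Thus $G(x):=\lim_{t\to\infty}\xi(t,x)$ exists, belongs to $F^{-1}(y)$ and satisfies (3.5). The convergence is locally uniform, so $G$ is continuous on $\Omega\cap U_0$. Put $G(x):=x$ on $F^{-1}(y)$. Continuity at these points follows from (3.5). □

The last lemma is a category argument. A related use of norm separability of the set of Gâteaux derivatives, to find points of Fréchet differentiability, appears in [14].

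**Lemma 3.5.** *Let $Y$ be separable and let $F:U\to Y$ be $K$-regular. Assume that there exist $A_1,A_2,\dots\in\mathcal L(X,Y)$ with the following property:*

**(S)** *for every $x\in U$ and $\gamma>0$ there is $j$ such that $(F'(x)-A_j)B_X(0,1)$ is a finite union of sets of diameter less than $\gamma$.*

*Then $I(F)$ is dense in $U$.*

*Proof.* Let $B_0\subset U$ be any open ball on which $\|F'\|$ is bounded, say by $M$. It is enough to find a point of $I(F)$ in $B_0$. Choose $\gamma>0$ such that

$$\sigma:=(1-2K\gamma)K^{-1}-2KM\gamma>0.$$

Take finite-dimensional subspaces $Y_1\subset Y_2\subset\dots$ with dense union in $Y$, and let $P_n:Y\to Y/Y_n$ be the quotient mappings. The sets

$$\{x\in B_0:\ \|P_n(F'(x)-A_j)\|\le\gamma\},\qquad j,n\ge1,$$

are closed in $B_0$, since $F'(\cdot)h$ is continuous for every $h$. By (S), they cover $B_0$. By the Baire theorem, one of them contains an open ball $B_1$. For the corresponding $n$,

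$$\|P_n(F'(z)-F'(x))\|\le2\gamma\qquad\forall\,x,z\in B_1. \tag{3.7}$$

Fix $x\in B_1$. Suppose that $F(x+tu)=F(x)$, where $\|u\|=1$, $t>0$ and $B_X(x,2t)\subset B_1$. Then $\int_0^1F'(x+stu)u\,ds=0$, and (3.7) gives $\|P_nF'(x)u\|\le2\gamma$. Hence there is a vector $v$ in the finite-dimensional space $Z:=F'(x)^{-1}Y_n$ with $\|u-v\|\le2K\gamma<1$.

On the compact set $Z\cap B_X(0,2)$ we have $F(x+tv)-F(x)=tF'(x)v+o(t)$ uniformly in $v$. Therefore

$$0=\|F(x+tu)-F(x)\|\ge\|F(x+tv)-F(x)\|-2KM\gamma t\ge\sigma t-o(t).$$

This is impossible for small $t$. So $x\in I(F)$. □

## 4 Proofs of the main results

*Proof of Theorem 2.1.* Put $N:=\ker A$. If $N=\{0\}$, take $\Phi(x)=x$. Otherwise choose $a>0$ and $\delta\in(0,1)$ such that

$$(1+a^2)^{1/2}+\delta\le1+\varepsilon,\qquad(1-\delta)^{-1}\le1+\varepsilon.$$

Let $v_1,v_2,\dots$ be a finite or infinite orthonormal basis of $N$. The space $N^\perp$ is infinite-dimensional, so it is an orthogonal sum of infinite-dimensional closed subspaces $E_i^0$, one for each $v_i$. Then $X$ is the orthogonal sum of the spaces $E_i:=\mathbb Rv_i\oplus E_i^0$. Identify $E_i$ with $\ell_2$ so that $v_i=e_0$.

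Apply Lemma 3.3, in case (i) and with $2^{-i}\delta$ in place of $\delta$, to $E_i$. We obtain mappings $\Phi_i:E_i\to E_i$ and $F_i:E_i\to E_i^0$. By (3.3) and property 4, every derivative of $F_i$ is invertible, and it and its inverse have norms at most $1+\varepsilon$.

Put $\Phi:=\bigoplus\Phi_i$. Both $\Phi$ and $\bigoplus\Phi_i^{-1}$ differ from the identity by uniformly convergent series of continuous mappings. So $\Phi$ is a homeomorphism, and $\|\Phi(x)-x\|\le\delta\le\varepsilon$.

Let $P$ be the orthogonal projection onto $N^\perp$. The mapping $H:=P\circ\Phi=\bigoplus F_i$ is $(1+\varepsilon)$-Lipschitz. In the directions $h$ with finitely many nonzero components, its derivative is given by the operator $\bigoplus F_i'$. These directions are dense and $H$ is Lipschitz, so this operator is the Gâteaux derivative of $H$. The same density argument shows that $H'(\cdot)h$ is uniformly continuous for every $h$. Thus $H:X\to N^\perp$ is $(1+\varepsilon)$-regular.

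If $\lambda\in N^\perp$ has finitely many nonzero coordinates, then $H'(\cdot)^*\lambda$ is uniformly continuous by property 2. Since $\|H'\|$ is bounded, this extends to all $\lambda\in N^\perp$.

Finally, $A=A_0P$, where $A_0:N^\perp\to Y$ is an isomorphism with $\|A_0\|=\|A\|$ and $\|A_0^{-1}\|=1/\operatorname{cov}A$. So $F=A_0\circ H$ has all the required properties. □

*Proof of Corollary 2.1.* The level sets of $F$ are homeomorphic to $\ker A$, so $I(F)=\emptyset$. Hence $F$ is not injective on any nonempty open set. A point at which $F$ has an invertible Fréchet derivative belongs to $I(F)$, so there are no such points.

Suppose that $g$ is a Lipschitz right inverse of $F$ on a nonempty open set $O\subset Y$. For $y\in O$ and $k\in Y$, the curve $t\mapsto g(y+tk)$ is Lipschitz and takes values in a Hilbert space. It is therefore differentiable almost everywhere and is the integral of its derivative (see [4, Chapter 5]). By the chain rule, this derivative equals $F'(g(y+tk))^{-1}k$, which is continuous in $t$ by (3.1).

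Hence $g$ is continuously Gâteaux differentiable and $g'(y)=F'(g(y))^{-1}$. By (2.1), $g$ is regular. By Lemma 3.4, the set $g(O)$ is open. But $F$ is injective on it, a contradiction. □

*Proof of Corollary 2.2.* Take the mapping $F=\pi\circ\Phi:\ell_2\to E^0$ of Lemma 3.3, in case (i), with $a$ and $\delta$ chosen as in the proof of Theorem 2.1. Let $f_i(x)$, $i\ge1$, be the coefficient of $e_i$ in $F(x)$, and put $f_0(x):=x_0$. By property 2, these are smooth functions of finitely many coordinates.

We have $\nabla f_i(x)=F'(x)^*e_i$, which gives assertion 1. The gradient of $L(\cdot,\lambda)$ is $\lambda_0e_0+F'(x)^*\pi\lambda$. It is norm continuous in $x$, which gives assertion 2. It vanishes for $\lambda_0=1$ and $\pi\lambda=-(F'(x)^*)^{-1}e_0$. Since $\mathcal M=\Phi^{-1}(\mathbb Re_0)$ and $\Phi$ preserves $x_0$, assertion 3 follows. □

*Proof of Remark 2.1.* For a unit vector $\lambda\in Y$, the function $f:=\langle\lambda,F\rangle$ is $1$-Lipschitz. Given $x\in X$, $R>0$ and $K_1>1$, Lemma 3.4 provides a point $z$ with $F(z)=F(x)+R\lambda$ and $\|z-x\|\le K_1R$. For every $h$,

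$$f(x+h)+f(x-h)-2f(x)\ge2R-\|z-x-h\|-\|z-x+h\|\ge2R-2\big(K_1^2R^2+\|h\|^2\big)^{1/2}.$$

Let $K_1\to1$ and then $R\to\infty$. The right-hand side tends to zero, so $f$ is convex. The same holds for $-f$. Hence $F$ is affine. □

*Proof of Theorem 2.2.* Write $X=E\oplus Z$, where $E$ has the given basis. After an equivalent renorming, this basis is normalized and $1$-unconditional. Apply Lemma 3.3, in case (ii), with $\delta\sup_\nu\|T_\nu^{-1}\|\le1/2$. By properties 3 and 4, the mapping $\pi\circ\Phi:E\to E^0$ is regular and has a bounded derivative.

Let $S:E^0\to E$ be the isomorphism given by $Se_{i+1}=e_i$, and put

$$F(x+z):=S\pi\Phi(x)+z,\qquad x\in E,\quad z\in Z.$$

This mapping is Lipschitz and regular. It is the composition of a homeomorphism of $X$ and a linear surjection with a one-dimensional kernel. So its level sets are homeomorphic to $\mathbb R$. □

*Proof of Theorem 2.3.* If $F$ is a local homeomorphism, then $I(F)=U$. Let us prove the remaining assertions.

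Every point of $U$ has an open convex neighbourhood $B\subset U$ such that

$$2K\|F(z)-F(x)\|<d(z)\qquad\forall\,x,z\in B. \tag{4.1}$$

If $U=X$, we take $B=X$. We claim that if $I(F)$ is dense, or if (a) or (b) holds, then

$$\|z-x\|\le K\|F(z)-F(x)\|\qquad\forall\,x,z\in B. \tag{4.2}$$

Assume first that $I(F)$ is dense. Let $x\in B\cap I(F)$ and $K_1\in(K,2K)$, and apply Lemma 3.4 with $y=F(x)$. By (4.1), $B\subset\Omega$. The set $G(B)$ is a connected subset of $F^{-1}(y)$, and it contains the isolated point $G(x)=x$. Hence $G(z)=x$ for all $z\in B$, and (3.5) gives $\|z-x\|\le K_1\|F(z)-F(x)\|$. Letting $K_1\to K$ and using the density of $I(F)$, we obtain (4.2).

Every point of Fréchet differentiability belongs to $I(F)$. So (a) implies (4.2).

Assume (b). Then there are operators $A_j$ such that each $F'(x)$ is a norm limit of compact perturbations of the $A_j$. In particular, (S) holds. Fix $x,z\in B$. There exist closed separable subspaces $X_0\subset X$ and $Y_0\subset Y$ such that $x,z\in X_0$ and

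$$F(U\cap X_0)\subset Y_0,\qquad A_jX_0\subset Y_0\quad\forall\,j,\qquad F'(u)^{-1}Y_0\subset X_0\quad\forall\,u\in U\cap X_0.$$

To construct them, start from the span of $x$ and $z$, and alternately enlarge the two subspaces by the images which appear in these inclusions. Separability is preserved at each step, by the continuity of $F$ and by (3.1). The closures of the two increasing unions satisfy the inclusions, by the same continuity.

The restriction $F:U\cap X_0\to Y_0$ is $K$-regular and satisfies (S) with the operators $A_j|_{X_0}$. It also satisfies (4.1) on $B\cap X_0$. By Lemma 3.5, the case already proved applies to this restriction. This gives (4.2) for the chosen $x$ and $z$, and the claim is proved.

By (4.2) and Lemma 3.4, $F$ maps $B$ bijectively onto an open set, and the inverse $g$ is $K$-Lipschitz. If $U=X$, then $F(B)=Y$. For $x\in B$, $y=F(x)$, $k\in Y$ and $h:=F'(x)^{-1}k$, inequality (4.2) gives

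$$\|g(y+tk)-x-th\|\le K\|y+tk-F(x+th)\|=o(t).$$

So $g'(y)=F'(g(y))^{-1}$, and $g$ is continuously Gâteaux differentiable by (3.1). □

*Proof of Corollary 2.3.* Any derivative of $F$ is an isomorphism of $X$ onto $Y$. Hence $\mathcal L(X,Y)$ is separable modulo compact operators, and condition (b) of Theorem 2.3 holds. □
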